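\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Ltot}{\mathcal L_{\mathrm{tot}}}
\newcommand{\Wcyc}{W_{\mathrm{cyc}}}
\newcommand{\Wetf}{W_{\mathrm{ETF}}}
\newcommand{\F}{\mathcal F}
\newcommand{\w}{\mathbf w}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{From the Simplex to the Circle: Global Optimality Thresholds for Schatten-Regularized Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a $K$-class classifier with unit weight vectors, aligned features and a Schatten-$q$ penalty of strength $\lambda$, Tan, Gai and Zhang showed that the cyclic rank-2 code overtakes the simplex equiangular tight frame (ETF) at $\lambda=\Theta(1/K)$. We minimize the same objective over all configurations in all dimensions, and find that neither candidate is optimal at that scale. First, for $q\le1$ and temperature at least $1$, and for every $q<2$ and temperature at least $5$, the cyclic code is the unique global minimizer on a window of order $K^{-q/2}$, whose endpoints we determine with sharp constants. At sufficiently low fixed temperature and large $K$ it is never a global minimizer. Second, at every temperature the ETF is optimal exactly up to a threshold of order $K^{-2}$, whose leading constant we identify. Third, between these scales we determine the optimal value and the spectrum of all minimizers asymptotically. At $\lambda\asymp1/K$ the spectrum concentrates on $\Theta(K^{(2-q)/(4-q)})$ directions. The main tool is a sharp inequality showing that the penalty selects uniform measures on spheres, whose dimension drops by one at each of an explicit sequence of thresholds.
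\end{abstract}

\section{Introduction}

Trained classifiers often arrange their last layer in a highly symmetric way. In neural collapse (NC), the $K$ class vectors form a simplex ETF of dimension $K-1$ \citep{papyan}. Networks trained on modular addition are instead found to place the classes on circles \citep{nanda,tan}. A natural explanation is that a low-rank bias makes the extra dimensions of the simplex too expensive.

\citet{tan} quantify this explanation by adding a Schatten-$q$ penalty of strength $\lambda$ to the cross-entropy of unit class vectors. Their global optimality threshold (Theorem~6.6) states that the regular $K$-gon has a smaller objective than the ETF once $\lambda$ exceeds a value of order $1/K$. This is a comparison of two configurations. It leaves open whether the polygon ever minimizes the objective, how long the ETF does, and what lies between them.

In this paper we answer these questions for the same objective, at a fixed inverse temperature $\beta$. Under the temperature condition (H) of Section~\ref{sec:setup}, the global minimizers for large $K$ are as follows, where $\gamma_1>\gamma_2>\cdots$ are explicit constants.
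\begin{center}
\begin{tabular}{ll}
\hline
Regularization strength & Global minimizers\\
\hline
$\lambda K^2<\beta^2/(2-q)-o(1)$ & the simplex ETF\\
$K^{-2}\ll\lambda\ll K^{-q/2}$ & spectrum nearly flat on $\asymp(\lambda K^{q/2})^{-2/(4-q)}$ directions\\
$\lambda K^{q/2}$ fixed in $(\gamma_d,\gamma_{d-1})$ & rank exactly $d$, equidistributed on $S^{d-1}$\\
$\lambda K^{q/2}$ fixed in $(\gamma_2,\gamma_1)$ & the regular $K$-gon\\
$\lambda K^{q/2}$ fixed in $(\gamma_1,\infty)$ & rank one\\
\hline
\end{tabular}
\end{center}

The paper has four main results. \textbf{(1) A staircase of spheres.} We find all minimizers of the objective among probability measures of arbitrary dimension. This covers every $\lambda>0$ under (H), and all sufficiently high steps at any temperature. \textbf{(2) Global optimality of the cyclic code.} We prove that the polygon is the exact and unique minimizer at finite $K$, on a window that is sharp at both ends. \textbf{(3) The end of NC.} We locate the ETF threshold at order $K^{-2}$, including its constant. \textbf{(4) The intermediate regime.} We show that both candidates miss the optimum by a constant at $\lambda\asymp1/K$, and that cyclic codes with many frequencies are asymptotically optimal there.

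\section{Related Work}

Without a spectral penalty, the cross-entropy of unit vectors has been studied in a prescribed dimension $d$. \citet{lu} show that the ETF is optimal for $d\ge K-1$, and that minimizers equidistribute when $K\to\infty$ with $d$ fixed. The corresponding statement for measures is due to \citet{wang}. \citet{jiang} introduce softmax codes to describe the zero-temperature limit, and \citet{alcala} classify them for $d+2\le K\le2d$. In our problem the dimension is an unknown, and the penalty is largest at the isotropic configurations that the loss prefers.

A second line of work shows that low-rank bias can make NC suboptimal in deep unconstrained-feature models \citep{sukenik,garrod24}. \citet{garrod26} obtain the regular polygon as the optimum of a hard-margin problem in the limit of infinite depth, among positive semidefinite collapsed logits with equal feature norms. In that limit the Schatten penalty becomes the rank. We treat a different objective, that of \citet{tan}, at a fixed exponent and a positive temperature, where small singular values must be excluded by a quantitative argument.

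Finally, several of our tools have precedents. The dual bound \eqref{eq:dual} is closely related to the kernel formula for the Sinkhorn negentropy \citep{feydy}, and its Gaussian case matches the closed form for entropic transport between Gaussians \citep{mallasto}. The staircase is modelled on the inequality of \citet{ht} between entropy and index of coincidence, whose extremizers are uniform distributions. In the plane we use the interpolating polynomial of \citet{cohn}. Optimality of the polygon among planar configurations, without the penalty, is stated in \citet[Theorem~5.2]{tan}. We do not rely on it: we need a quantitative form, and the termwise logarithmic inequality in its proof requires each row sum to be at least that of the polygon.

\section{Background and Preliminaries}

\subsection{Spherical Averages}
Fix $\beta>0$ and $0<q<2$, and put $a=\beta^2/2$ and $p=q/2$. Implied constants may depend on $\beta$ and $q$. Let $\sigma_d$ be the uniform probability measure on $S^{d-1}$, and set
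\[
\kappa_d(u)=\int e^{\beta\sqrt u\,v_1}\,d\sigma_d(v)=\sum_{k\ge0}\frac{(au)^k}{k!\,d(d+2)\cdots(d+2k-2)},\qquad
\phi_d=\log\kappa_d(1),\qquad a_d=d\phi_d.
\]
Thus $\phi_1=\log\cosh\beta$, $\phi_2=\log I_0(\beta)$ and $\phi_3=\log(\sinh\beta/\beta)$, where $I_m$ is the modified Bessel function. The product formula for Bessel functions \citep[Ch.~XV]{watson} gives $\kappa_d(u)=\prod_j(1+\theta_ju)$ with $\theta_j>0$. Comparing coefficients, $\sum\theta_j=a/d$ and $\sum\theta_j^2=2a^2/(d^2(d+2))$. Since $0\le\log(1+\theta)-\theta+\theta^2/2\le\theta^3/3$,
\begin{equation}\label{eq:ad}
\frac{a^2}{d(d+2)}\Bigl(1-\frac{2a}{3d}\Bigr)\le a-a_d\le\frac{a^2}{d(d+2)},\qquad a_d\le a.
\end{equation}

\subsection{The Gaussian Profile}
Define
\[
g(u)=\max_{0\le c<1}\bigl\{uc+\tfrac12\log(1-c^2)\bigr\},\qquad \vartheta(s)=\frac{g(\beta s)}{as^2},\qquad\vartheta(0)=1.
\]
The maximizer satisfies $c=u(1-c^2)$, so $g'(u)/u=1-c^2$ is decreasing and lies in $[1-u^2,1]$. Hence $\vartheta$ is positive and decreasing, and $1-as^2\le\vartheta(s)\le1$.

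\section{Problem Setup}\label{sec:setup}

Let $K\ge3$, and let $W=[\w_1,\dots,\w_K]$ have unit columns in a Euclidean space of any finite dimension. With features aligned to the weights and effective temperature $\tilde\tau=1/\beta$, the objective of \citet{tan} is
\[
\Ltot(W)=\frac1K\sum_{k=1}^K\log\sum_{j=1}^Ke^{\beta(\w_j^\top\w_k-1)}+\lambda\|W\|_{S_q}^q .
\]
It depends only on $W^\top W$, so minimizers exist. Uniqueness is always meant up to linear isometries and relabeling. We write $\Wcyc$ for the regular $K$-gon and $\Wetf$ for the simplex ETF.

For a probability measure $\mu$ on the unit sphere of such a space, let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma=\int xx^\top d\mu$, padded with zeros. They sum to one. Define
\[
\Phi(\mu)=\int\log\Bigl(\int e^{\beta x^\top y}d\mu(y)\Bigr)d\mu(x),\qquad
R(\mu)=\sum_is_i^p,\qquad \F_\gamma=\Phi+\gamma R .
\]
Identifying $W$ with the empirical measure of its columns, we have
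\[
\Ltot(W)=\log K-\beta+\F_\gamma(W),\qquad \gamma=\lambda K^{q/2}.
\]
The value at $\sigma_d$, and the point at which $\sigma_d$ and $\sigma_{d+1}$ tie, are
\[
V_d(\gamma)=\phi_d+\gamma d^{1-p},\qquad
\gamma_d=\frac{\phi_d-\phi_{d+1}}{(d+1)^{1-p}-d^{1-p}} .
\]
If the columns are drawn independently from $\sigma_d$, then $R\le d^{1-p}$, and Jensen's inequality bounds the mean of $\Phi$ by $\log(e^{\phi_d}+(e^\beta-e^{\phi_d})/K)$. Therefore
\begin{equation}\label{eq:sample}
\min_W\F_\gamma(W)\le V_d(\gamma)+\frac{e^\beta-1}{K}\qquad\text{for every }d\ge1 .
\end{equation}
Some results assume the following condition:
\begin{equation}\tag{H}
\text{(I)}\ \ q\le1\text{ and }\beta\le1,\qquad\text{or}\qquad\text{(II)}\ \ q<2\text{ and }\beta\le1/5 .
\end{equation}
Case (I) contains the exponents $q=2/L$ induced by weight decay on $L\ge2$ linear factors, and the numerical example of \citet{tan}.

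\section{A Variational Theory of the Spherical Solutions}

We first bound the loss in terms of the spectrum, and then weigh this bound against the penalty.

\subsection{Spectral Lower Bounds on Cross-Entropy}
Put
\[
t_d=\sum_{i>d}s_i,\qquad \delta_d=\sum_{i\le d}(s_i-1/d)^2+t_d,\qquad B_d(x)=1+\frac ad\Bigl(\frac{10}9+\frac{4x}3\Bigr).
\]

\begin{proposition}[Spectral bounds]\label{prop:spectral}
Every $\mu$ satisfies
\begin{equation}\label{eq:gauss}
\Phi(\mu)\ge a\sum_is_i^2\vartheta(s_i).
\end{equation}
If $\beta\le1$, or if $d$ is sufficiently large in terms of $\beta$, then also
\begin{equation}\label{eq:key}
\Phi(\mu)\ge\phi_d+\sum_{i\le d}\frac{a(s_i-1/d)^2}{B_d(ds_i)}+\sum_{i>d}\bigl(as_i^2-a^2s_i^4-2\phi_ds_i\bigr).
\end{equation}
For large $d$, the term $10/9$ may be deleted from $B_d$ if $O(d^{-2})\delta_d$ is subtracted from the right side.
\end{proposition}

\noindent\emph{Proof idea.} Each positive function in the Hilbert space of the kernel $e^{\beta x^\top y}$ certifies a lower bound on $\Phi$. We use a deformation of $\kappa_d$ in the leading $d$ coordinates and a Gaussian in the others. The deformation has only real zeros along each coordinate axis, which lets us bound its logarithm by second moments with no loss at $\sigma_d$. See Appendix~\ref{app:spectral}.

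\subsection{Dimension Selection}

\begin{theorem}[Staircase of spheres]\label{thm:stair}
For all $\beta>0$ and $0<q<2$ there is an integer $n_0$, equal to $1$ under (H), such that $\gamma_{n_0}>\gamma_{n_0+1}>\cdots\to0$ and the following hold.
\begin{enumerate}
\item[(a)] For $n\ge n_0$, the minimizers of $\F_{\gamma_n}$ among all measures are exactly $\sigma_n$ and $\sigma_{n+1}$.
\item[(b)] For $d>n_0$ and $\gamma_d<\gamma<\gamma_{d-1}$, the unique minimizer of $\F_\gamma$ is $\sigma_d$. Under (H) this also holds for $d=1$, with $\gamma_0=\infty$.
\item[(c)] Fix $\gamma$ as in (b) and let $\lambda=\gamma K^{-q/2}$. For large $K$, every minimizer of $\Ltot$ has rank exactly $d$. The empirical measures of these minimizers, placed in $\mathbb R^d$, converge weakly to $\sigma_d$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof idea.} At $\gamma_n$ we apply \eqref{eq:key} with $d=n$ if $s_{n+1}$ is small, and with $d=n+1$ otherwise. With this choice every eigenvalue makes a nonnegative contribution to $\F_{\gamma_n}-V_d$. The exact rank in (c) comes from the infinite slope of $s^p$ at zero. See Appendices~\ref{app:stable} and~\ref{app:stair}.

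\section{Trade-off Analysis: Global Thresholds at Finite $K$}

\subsection{The Window of the Cyclic Code}
Let $\varepsilon_K=e^\beta K(\beta/2)^{K-1}/(K-1)!$, which decays faster than any exponential. The two relevant constants are
\[
\gamma_2=\frac{\log I_0(\beta)-\log(\sinh\beta/\beta)}{3^{1-q/2}-2^{1-q/2}},\qquad
\gamma_1=\frac{\log\cosh\beta-\log I_0(\beta)}{2^{1-q/2}-1}.
\]

\begin{theorem}[Global optimality window]\label{thm:cyc}
There are constants $M$ and $M'$, depending only on $\beta$ and $q$, with the following properties.
\begin{enumerate}
\item[(a)] Under (H) we have $0<\gamma_2<\gamma_1$, and $\Wcyc$ is the unique global minimizer of $\Ltot$ whenever
\[
\gamma_2+M\varepsilon_K\le\lambda K^{q/2}\le\gamma_1-M\varepsilon_K .
\]
\item[(b)] For any $\beta$ and $q$, if $\Wcyc$ is a global minimizer, then $\gamma_2-M'/K\le\lambda K^{q/2}\le\gamma_1+M'/K$.
\item[(c)] If $\beta$ is large in terms of $q$, and $K$ is large in terms of both, then $\Wcyc$ is not a global minimizer for any $\lambda\ge0$.
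\end{enumerate}
\end{theorem}

\noindent\emph{Proof idea.} The polygon comes within $\varepsilon_K$ of $V_2(\gamma)$. By a stable form of Theorem~\ref{thm:stair}, any minimizer is therefore almost planar and almost isotropic. A projection argument makes it exactly planar. In the plane, the second Fourier coefficient of an interpolating polynomial outweighs the concavity of the penalty. See Appendix~\ref{app:cyc}.

\subsection{The Threshold of the Simplex ETF}
Let $\psi(x)=e^x-1-x$, and define
\[
\Lambda=\inf_{C\ne I}\frac{\sum_{i\ne j}\psi(\beta C_{ij})}{\tr(C-C^{p})},
\]
where $C$ ranges over positive semidefinite matrices with unit diagonal, of all sizes. The denominator is positive by strict concavity.

\begin{theorem}[ETF threshold]\label{thm:etf}
Let $\beta>0$ and $0<q<2$. For large $K$, the ETF is a global minimizer exactly for $\lambda$ in an interval $[0,\lambda_{\mathrm{ETF}}]$, and it is the only one for $\lambda<\lambda_{\mathrm{ETF}}$. Moreover,
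\[
\lim_{K\to\infty}K^2\lambda_{\mathrm{ETF}}=\Lambda,\qquad \frac{2\psi(-\beta)}{2-q}\le\Lambda\le\frac{\beta^2}{2-q}.
\]
If $\beta\le(6\sqrt3-9)(1-q/4)$, and in particular under (H), then $\Lambda=\beta^2/(2-q)$.
\end{theorem}

\noindent\emph{Proof idea.} At this scale \eqref{eq:gauss} makes all row sums of a competitor nearly equal, so the logarithm can be linearized. The constant $\Lambda$ is the least ratio of added loss to saved penalty. A cubic inequality for correlation matrices evaluates it. See Appendix~\ref{app:etf}.

\subsection{Between the Two Thresholds}

\begin{theorem}[Intermediate regime]\label{thm:mid}
Let $\beta>0$ and $0<q<2$. Suppose that $K\to\infty$, $\lambda K^2\to\infty$ and $\lambda K^{q/2}\to0$, and put
\[
d_*=\Bigl(\frac{\beta^2}{(2-q)\lambda K^{q/2}}\Bigr)^{2/(4-q)}.
\]
Then
\[
\min_W\F_\gamma(W)=(1+o(1))\,\frac{4-q}{2-q}\cdot\frac{\beta^2}{2d_*}.
\]
For every $\epsilon>0$ and every sequence of minimizers, the eigenvalues with $|d_*s_i-1|\le\epsilon$ have total mass $1-o(1)$. For prime $K$, the minimum is attained up to a factor $1+o(1)$ by a cyclic code
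\begin{equation}\label{eq:harm}
\w_k=N^{-1/2}\bigl(e^{2\pi im_1k/K},\dots,e^{2\pi im_Nk/K}\bigr)\in\mathbb C^N\cong\mathbb R^{2N},\qquad N=\lceil d_*/2\rceil .
\end{equation}
\end{theorem}

\noindent\emph{Proof idea.} The bound \eqref{eq:gauss} separates over eigenvalues, and the cost per unit of spectral mass is least near $s=1/d_*$. Random frequencies match it. See Appendix~\ref{app:mid}.

At $\lambda\asymp1/K$ we get $d_*\asymp K^{(2-q)/(4-q)}$, which is $K^{1/3}$ for the nuclear norm. There $\min\F_\gamma\to0$, whereas $\F_\gamma(\Wcyc)\ge\phi_2$ and $\F_\gamma(\Wetf)\ge\lambda(K-1)$ stay bounded away from zero.

\begin{example}[The case $K=97$]\label{ex}
Take $q=\beta=1$, so that $\gamma_2=0.23431\ldots$ and $\gamma_1=0.47769\ldots$. The regular $97$-gon is the unique global minimizer for
\[
0.0238\le\lambda\le0.0485,
\]
and it is not a global minimizer for $\lambda\le0.0237$ or $\lambda\ge0.0486$. At the value $\lambda=2.86\times10^{-3}$ computed by \citet{tan}, both $\Wcyc$ and $\Wetf$ have $\F_\gamma>0.275$, while some configuration in $\mathbb R^{11}$ has $\F_\gamma<0.157$. Appendix~\ref{app:ex} checks these numbers.
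\end{example}

\section{Conclusion and Discussion}
The crossing at order $1/K$ lies strictly between two scales of global optimality. The simplex is lost at order $K^{-2}$. Under (H), the circle is reached at order $K^{-q/2}$, after a sequence of higher-dimensional spheres, and then gives way to rank one.

\smallskip\noindent\textbf{Broader implications.} A spectral penalty alone can select the exact polygon, with no assumption on rank or symmetry. It must, however, be tuned to within a constant factor. For weaker penalties, the codes \eqref{eq:harm} show that compatibility with the group law does not single out one frequency.

\smallskip\noindent\textbf{Limitations and outlook.} We keep the unit norms, the feature alignment and the fixed temperature of the original comparison, and we do not study training dynamics. The objective is invariant under relabeling, so it cannot determine the order of the labels on the circle. Theorem~\ref{thm:cyc}(c) shows that some temperature restriction is necessary, but the constants in (H) are not optimized, and the critical temperature remains open.

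\appendix

\section{Proofs for the Spherical Solutions}

\subsection{Proof of Proposition~\ref{prop:spectral}}\label{app:spectral}

\step{Step 1: a dual bound.} Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{\beta x^\top y}$ on the ambient Euclidean space. In it the monomials are orthogonal, and $\|x^{\mathbf j}\|^2=\mathbf j!/\beta^{|\mathbf j|}$. Put $\alpha(x)=(\int e^{\beta x^\top y}d\mu(y))^{-1/2}$. Since $2\alpha(x)\alpha(y)\le\alpha(x)^2+\alpha(y)^2$,
\begin{equation}\label{eq:alpha}
\iint\alpha(x)\alpha(y)e^{\beta x^\top y}d\mu(x)d\mu(y)\le1,\qquad 2\int\log\alpha\,d\mu=-\Phi(\mu).
\end{equation}
Cauchy--Schwarz in $\mathcal H$ then gives $\int\alpha F\,d\mu\le\|F\|$. For $F\in\mathcal H$ positive on the sphere, Jensen's inequality yields
\begin{equation}\label{eq:dual}
\Phi(\mu)\ge2\int\log F\,d\mu-\log\|F\|^2 .
\end{equation}
Choose coordinates in which $\Sigma=\operatorname{diag}(s_i)$. The right side of \eqref{eq:dual} is additive over factors of $F$ in disjoint sets of variables. The factor $e^{\beta cx_i^2/2}$ has squared norm $\sum_k\binom{2k}k(c/2)^{2k}=(1-c^2)^{-1/2}$, so with the best $c$ it contributes $g(\beta s_i)$. This proves \eqref{eq:gauss}. For \eqref{eq:key} we use these factors only for $i>d$.

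\step{Step 2: the leading coordinates.} Write $\kappa=\kappa_d$, $m=\kappa'(1)/\kappa(1)$ and $\eta=\kappa''(1)/\kappa'(1)$. Given $y_1,\dots,y_d>-1$, let $Z=\operatorname{diag}(y_i/m)$ and
\[
F_0(x)=\kappa(|x|^2)+\kappa'(|x|^2)\,x^\top Zx,\qquad x\in\mathbb R^d .
\]
The functions $f_\epsilon(x)=\kappa(x^\top e^{\epsilon Z}x)=\int\exp(\beta x^\top e^{\epsilon Z/2}v)\,d\sigma_d(v)$ form a smooth curve in $\mathcal H$. By the reproducing property, $\langle f_\epsilon,f_{\epsilon'}\rangle=E(\epsilon+\epsilon')$, where $E(\epsilon)=\int\kappa(v^\top e^{\epsilon Z}v)\,d\sigma_d(v)$. As $F_0=f_0+\partial_\epsilon f_\epsilon|_{\epsilon=0}$, we have $\|F_0\|^2=E(0)+2E'(0)+E''(0)$. Hence
\begin{equation}\label{eq:norm}
\log\|F_0\|^2\le\phi_d+\frac2d\sum y_i+\frac1{md}\sum y_i^2+\frac\eta m\cdot\frac{(\sum y_i)^2+2\sum y_i^2}{d(d+2)} .
\end{equation}

\step{Step 3: real zeros.} For $y>-1$, consider
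\[
f^{y}(u)=\kappa(u)+\frac ymu\kappa'(u)=\prod_j(1+\theta_ju)\cdot\Bigl(1+\frac ym\sum_j\frac{\theta_ju}{1+\theta_ju}\Bigr).
\]
Truncate the product and the sum at the same index. The resulting polynomial has only real zeros, because for nonreal $u$ all the summands have imaginary parts of the same strict sign. It is positive on $[0,1]$, because there the sum lies in $[0,m]$. It is therefore log-concave on $[0,1]$. Passing to the limit and comparing with the chord gives $\log f^y(u)\ge u(\phi_d+\log(1+y))$.

For $0<u=|x|^2\le1$ we have $F_0(x)=\sum_i(x_i^2/u)f^{y_i}(u)$. So $F_0>0$ on the unit ball, and concavity of the logarithm gives
\[
\log F_0(x)\ge\sum_{i\le d}x_i^2\bigl(\phi_d+\log(1+y_i)\bigr).
\]

\step{Step 4: choice of the parameters.} The power series gives $2u\kappa''+d\kappa'=a\kappa$ and $\kappa_d'=(a/d)\kappa_{d+2}$. Thus $m(d+2\eta)=a$ and $\eta\le a/(d+2)$. Since $(\sum y_i)^2\le d\sum y_i^2$, the last two terms of \eqref{eq:norm} total at most $\sum y_i^2$ times
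\[
\frac{1+\eta}{md}=\frac1a+\frac{\eta(d+2+2\eta)}{ad}\le\frac1a+\frac1d\Bigl(1+\frac{2a}{(d+2)^2}\Bigr)\le\frac1a+\frac{10}{9d}=:C_d .
\]
For $y\ge-1/3$ we have $\log(1+y)\ge y-\frac23y^2$. For such $y_i$, \eqref{eq:dual} becomes
\[
\Phi\ge\phi_d(1-2t_d)+\sum_{i\le d}\bigl[2(s_i-1/d)y_i-(C_d+\tfrac43s_i)y_i^2\bigr]+\sum_{i>d}g(\beta s_i).
\]
Take $y_i=(s_i-1/d)/(C_d+\frac43s_i)\ge-1/(dC_d)\ge-1/3$. This proves \eqref{eq:key}.

For the last assertion take $y_i=(s_i-1/d)/(\frac1a+\frac43s_i)$. This differs from $(s_i-1/d)/(\frac1a+\frac4{3d})$ by at most $\frac43a^2(s_i-1/d)^2$, and $\sum_{i\le d}(s_i-1/d)=-t_d$. So $\sum y_i$ and $\sum y_i^2$ are $O(\delta_d)$. Also $\delta_d\le3$, $1/(md)=1/a+O(d^{-2})$ and $\eta/m=O(1)$. The last two terms of \eqref{eq:norm} therefore equal $\sum y_i^2/a+O(d^{-2})\delta_d$, and the same computation applies.\qed

\subsection{A Stable Inequality at the Transition Points}\label{app:stable}

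\begin{lemma}\label{lem:stable}
Suppose that (H) holds or that $n$ is sufficiently large. Then $\gamma_n>0$, and there is $c_n>0$ such that every $\mu$ satisfies
\[
D_n(\mu):=\F_{\gamma_n}(\mu)-V_n(\gamma_n)\ge c_n\min\{\delta_n,\delta_{n+1}\}.
\]
Under (H) one may take $c_1=c_2=a/1000$.
\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to scalar inequalities.} For $0<p\le2$ define
\[
J_p(x)=1+\int_1^{1/x}y^{-p}dy,\qquad \rho_p(x)=p\int_0^1(1-v)(1-v+vx)^{p-2}dv .
\]
For $p\ne1$ we have $xJ_p(x)=(x^p-px)/(1-p)$, and Taylor's formula gives $1-xJ_p(x)=\rho_p(x)(x-1)^2$. We use the following properties.
\begin{itemize}
\item For $0<x<1$, $J_p(x)$ is convex and decreasing in $p$, with $J_2(x)=2-x$. So $\rho_p(x)$ is concave and increasing in $p$, with $\rho_2=1$. Also $\rho_{1/2}(x)=(1+\sqrt x)^{-2}$.
\item For $p\le1$, $\rho_p$ decreases in $x$, with $\rho_p(0)=1$, $\rho_p(1)=p/2$ and $\rho_p(\infty)=0$.
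\item For $p\le1$ and $0<x\le1$, we have $-\rho_p'(x)\ge p\int_0^1v(1-v)(1-v+vx)^{p-2}dv\ge\rho_p(x)/3$. The last step is Chebyshev's integral inequality for the density $2(1-v)$.
\end{itemize}
Let $d\in\{n,n+1\}$, $x_i=ds_i$ and $A_d=(1-p)\gamma_nd^{2-p}$. Since $\sum x_i=d$,
\begin{equation}\label{eq:pen}
\gamma_n(R-d^{1-p})=-A_d\sum_{i\le d}\rho_p(x_i)(s_i-1/d)^2+\frac{A_d}d\sum_{i>d}s_iJ_p(x_i),
\end{equation}
where zero eigenvalues are omitted from the last sum. Adding \eqref{eq:key} and using $a\ge a_d$ gives
\begin{equation}\label{eq:split}
D_n\ge\sum_{i\le d}\frac{a\,(1-H(x_i))}{B_d(x_i)}(s_i-1/d)^2+\phi_d\sum_{i>d}s_iT(x_i),
\end{equation}
with
\[
H(x)=\frac{A_d}aB_d(x)\rho_p(x),\qquad T(x)=x-\frac{ax^3}{d^2}-2+\frac{A_d}{a_d}J_p(x).
\]
In case (I), where $a\le\frac12$, put $(p_0,x_0)=(\frac12,\frac13)$. In case (II), where $a\le\frac1{50}$, and also for large $n$, put $(p_0,x_0)=(1,\frac25)$. Choose $d=n$ if $s_{n+1}\le x_0/(n+1)$, and $d=n+1$ otherwise. With $\nu=n/(n+1)$, it suffices to bound $1-H$ and $T$ away from zero on these ranges:
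\[
\begin{array}{lll}
d=n: & H\text{ on }[0,d], & T\text{ on }(0,x_0\nu];\\
d=n+1: & H\text{ on }[x_0,d], & T\text{ on }(0,d/(d+1)].
\end{array}
\]

\step{Step 2: the coefficients.} Let $b=n(n+1)(\phi_n-\phi_{n+1})=(n+1)a_n-na_{n+1}$. Jensen's inequality gives $(n+\frac12)^{-p}\le\int_n^{n+1}y^{-p}dy\le(n(n+1))^{-p/2}$. When $b>0$, this and Bernoulli's inequality yield
\begin{equation}\label{eq:A}
\nu^{1-p/2}\le\frac{A_n}b\le\frac{n+p/2}{n+1},\qquad
\frac{n+1}{n+p/2}\le\frac{A_{n+1}}b\le\frac{n+1-p/2}n .
\end{equation}
Assume (H) until Step 5. Then $1-\frac{2a}{3n}\ge\nu$, so \eqref{eq:ad} gives $a_n\le a_{n+1}\le a$. Using \eqref{eq:ad} again,
\begin{equation}\label{eq:b}
b\le a,\qquad \frac b{a_n}\ge1-n\Bigl(\frac a{a_n}-1\Bigr)\ge1-\frac a{3-a},\qquad \frac b{a_{n+1}}\ge1-\frac{(n+1)a}{n(n+2)} .
\end{equation}
In particular $b>0$, and hence $\gamma_n>0$.

\step{Step 3: the function $H$.} For $1\le x\le d$, $H$ is at most $\frac p2(1+\frac{22}9a)$ if $d=n$, and at most $(2-\frac p2)\frac p2(1+\frac{17}9a)$ if $d=n+1$. Both are below $0.86$.

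Let $d=n$ and $x\le1$. Then $\rho_p(x)(1+\frac43ax)\le1$, because $\rho_p\le\rho_{1/2}$ in case (I) and $\rho_p(x)\le e^{-x/3}$ in case (II). Hence
\[
H(x)\le\frac{n+p/2}{n+1}\Bigl(1+\frac{10a}{9n}\Bigr)\le1-\frac{7n-5}{36n(n+1)} .
\]

Let $d=n+1$ and $x_0\le x\le1$. Then $H(x)\le(2-\frac p2)\rho_p(x)\bigl(1+a(\frac59+\frac23x)\bigr)$. This bound is nonincreasing in $x$, since $\frac23a\le\frac13$. The function $p\mapsto(2-\frac p2)\rho_p(x_0)$ is log-concave and equals $1$ at $p=2$. At $p_0$ it is below $0.7034$ in case (I) and below $0.9729$ in case (II). By log-concavity the same bounds hold for all $p\le p_0$. Thus
\[
H(x)\le\max\{0.7034\cdot\tfrac{25}{18},\ 0.9729\cdot1.0165\}<0.99 .
\]

\step{Step 4: the function $T$.} Let $d=n$ and $x\le x_0\nu$. Put $\omega=0.8$ in case (I) and $\omega=0.99$ in case (II), and let $Y_p(x)=x+\omega\nu^{1-p/2}J_p(x)$. Since $ax^3/n^2\le ax_0^3/8<0.003$, \eqref{eq:A} and \eqref{eq:b} give $T\ge Y_p-2.003$. The function $Y_{p_0}$ decreases on $(0,x_0\nu]$, as its derivative is at most $1-\omega/x_0$. For $\frac12\le\nu\le1$,
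\[
\nu^{1-p_0/2}J_{p_0}(x_0\nu)=
\begin{cases}
2\sqrt3\,\nu^{1/4}-\nu^{3/4}\ge2.318&\text{in case (I)},\\
\sqrt\nu\,\bigl(1+\log\frac5{2\nu}\bigr)\ge1.845&\text{in case (II)}.
\end{cases}
\]
These functions are concave in $\nu^{1/4}$ and $\sqrt\nu$ respectively, so only the endpoints need checking. It follows that $Y_{p_0}(x)\ge2.02$. Now $Y_p(x)$ is convex in $p$ and $Y_2(x)\le2$, so $Y_p(x)\ge2.02$ for all $p\le p_0$. Hence $T>0.01$.

Let $d=n+1$ and $x\le d/(d+1)$, and put $\Theta=A_d/a_d$. By \eqref{eq:A} and \eqref{eq:b},
\[
\Bigl(n+\frac p2\Bigr)\Bigl(\Theta-1-\frac a{(n+2)^2}\Bigr)\ge1-\frac p2-a\Bigl[\frac{(n+1)^2}{n(n+2)}+\frac{n+p/2}{(n+2)^2}\Bigr]\ge\frac1{72},
\]
because the bracket is at most $53/36$ in case (I) and $3/2$ in case (II). As $J_p(x)\ge2-x$,
\begin{equation}\label{eq:T1}
T(x)\ge(\Theta-1)(2-x)-\frac a{(n+2)^2}\ge\Theta-1-\frac a{(n+2)^2}>0 .
\end{equation}
This proves the lemma under (H). For $n\le2$, all the bounds on $1-H$ and $T$ are at least $1/200$, while $B_d\le3$ and $\phi_d\ge a/4$. So $c_n=a/1000$ is admissible.

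\step{Step 5: arbitrary $\beta$ and large $n$.} By \eqref{eq:ad}, $a_n=a-a^2/n^2+O(n^{-3})$. So $b=a+O(n^{-2})>0$ and $A_d=a+O(1/n)$. On $[1,d]$ we have $H\le\frac12+o(1)$: indeed $B_d=1+o(1)$ for $x\le\sqrt n$, while $B_d=O(1)$ and $\rho_p=o(1)$ for $x>\sqrt n$.

If $d=n+1$, then $H\le\rho_1(2/5)+o(1)<0.7$ on $[x_0,1]$. Also $\Theta\ge1+\frac{1-p/2}{n+1}-O(n^{-2})$, so \eqref{eq:T1} holds.

If $d=n$, use the last assertion of Proposition~\ref{prop:spectral}. In \eqref{eq:split} it replaces $B_n(x)$ by $1+\frac{4ax}{3n}$, adds $O(n^{-2})$ to $H$, and subtracts $O(1/n)$ from $T$. On $[0,1]$, the bound $\rho_p(x)\le e^{-x/3}$ then gives $H\le\frac{n+p/2}{n+1}+O(n^{-2})<1$. On $(0,2/5]$ we get $T\ge x-2+(1-o(1))J_1(x)-o(1)>0.3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair}}\label{app:stair}

\begin{lemma}[Projection]\label{lem:proj}
If $W$ minimizes $\Ltot$ and $t=t_d>0$, then $\gamma(t^{p-1}-ps_d^{p-1})\le3\beta e^{2\beta}$.
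\end{lemma}

\begin{proof}
Let $P$ project onto the top $d$ eigenvectors of $\Sigma$. Write $P\w_j=r_j\w_j'$ with $r_j\ge0$ and $\w_j'$ a unit vector in the range of $P$. Put $\tau_j=(1-r_j^2)^{1/2}$, so that $\tau_j^2$ has average $t$. Then
\[
|\w_j^\top\w_k-\w_j'^\top\w_k'|\le1-r_jr_k+\tau_j\tau_k\le\tfrac32(\tau_j^2+\tau_k^2).
\]
As a function of the $K^2$ inner products in $[-1,1]$, $\Phi$ has partial derivatives in $[0,\beta e^{2\beta}/K^2]$. So $\Phi(W')\le\Phi(W)+3\beta e^{2\beta}t$. The matrix $\Sigma'-P\Sigma P$ is positive semidefinite with trace $t$, and concavity of $X\mapsto\tr X^p$ gives $R(W')\le\sum_{i\le d}s_i^p+ps_d^{p-1}t$. Finally $R(W)\ge\sum_{i\le d}s_i^p+t^p$. Now use $\F_\gamma(W)\le\F_\gamma(W')$.
\end{proof}

We turn to the theorem. By Lemma~\ref{lem:stable}, $D_n\ge0$, and $D_n(\mu)=0$ forces $\mu$ to be supported on some $S^{d-1}$ with $d\in\{n,n+1\}$ and $\Phi(\mu)=\phi_d$. The unique minimizer of $\Phi$ among probability measures on $S^{d-1}$ is $\sigma_d$ \citep{wang,lu}. (This also follows from \eqref{eq:dual} with $F=\kappa_d(|x|^2)$: equality forces $\alpha$ to be constant $\mu$-almost everywhere, and then forces $\mu$ and $\sigma_d$ to have the same Laplace transform.) This proves (a).

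In particular $V_{n+2}(\gamma_n)>V_{n+1}(\gamma_n)$, which means $\gamma_n>\gamma_{n+1}$. Also $\gamma_n=O(n^{p-2})\to0$.

For $\gamma_d<\gamma<\gamma_{d-1}$, the difference $\F_\gamma-V_d(\gamma)$ is a convex combination of $D_d$ and $D_{d-1}$ with positive weights. For $\gamma>\gamma_1$ we have $\F_\gamma-V_1(\gamma)=D_1+(\gamma-\gamma_1)(R-1)$, and $R\ge1$ with equality only in rank one. This proves (b).

For (c) with $d\ge2$, \eqref{eq:sample} shows that a minimizer has $D_d,D_{d-1}=O(1/K)$. The quantities $\delta_{d-1}$ and $\delta_{d+1}$ cannot both be small, since they force different values of $s_1$. So $\delta_d\to0$. For $d=1$ we get $R\to1$, and again $\delta_1\to0$. Lemma~\ref{lem:proj} now gives $t_d=0$ for large $K$, while $s_d\to1/d$. Since $\F_\gamma$ is weakly continuous on measures on $S^{d-1}$, every weak limit point minimizes it, and so equals $\sigma_d$.\qed

\section{Proofs for the Global Thresholds}

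\subsection{Proof of Theorem~\ref{thm:cyc}}\label{app:cyc}

\step{Step 1: the interpolating polynomial.} Let $h$, of degree at most $K-2$, be the Hermite interpolant of $e^{\beta t}$ at the nodes $\cos(2\pi l/K)$, $1\le l\le K-1$, counted with multiplicity. The remainder formula gives, for some $\xi\in[-1,1]$ depending on $\theta$,
\begin{equation}\label{eq:rem}
e^{\beta\cos\theta}-h(\cos\theta)=\frac{(\beta/2)^{K-1}e^{\beta\xi}}{(K-1)!}\cdot\frac{1-\cos K\theta}{1-\cos\theta}\ge0 .
\end{equation}
Equality holds only at the nodes. The last fraction has mean $K$, and its value at $\theta=0$ is $K^2$. Write $h(\cos\theta)=h_0+2\sum_{m\ge1}h_m\cos m\theta$. Then $h_0\le I_0(\beta)$ and $h_2\ge I_2(\beta)-\varepsilon_K\ge a/4-\varepsilon_K$. The average of $h$ over the polygon is $h_0$, so
\begin{equation}\label{eq:Z}
Z_K:=e^{\Phi(\Wcyc)}=h_0+\frac{e^\beta-h(1)}K\le I_0(\beta)+\varepsilon_K .
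\end{equation}

All $h_m$ are nonnegative, as in \citet{cohn}. Here is a direct argument. Order the nodes increasingly and write $h$ in Newton form. The divided differences are positive. With $z=e^{i\theta}$, the product of the first $j\ge1$ node factors is $(2z)^{-j}P_N(z)P_{N'}(z)$, where $N+N'=2j$, both $N$ and $N'$ are at most $K-1$ and congruent to $K-1$ modulo $2$, and
\[
P_N(z)=\prod_{l=1}^N\bigl(z+e^{i\pi(2l-N-1)/K}\bigr)=\sum_{m=0}^Nz^{N-m}\prod_{l=1}^m\frac{\sin((N-l+1)\pi/K)}{\sin(l\pi/K)} .
\]
The last identity is the Gaussian binomial theorem, and its coefficients are positive.

\step{Step 2: minimizers are planar.} Assume (H). Theorem~\ref{thm:stair} gives $0<\gamma_2<\gamma_1$. Choose $t_*\in(0,10^{-4}]$ with $\gamma_2(t_*^{p-1}-3)>3\beta e^{2\beta}$, and set
\begin{equation}\label{eq:M}
M=\frac{1000(\gamma_1-\gamma_2)}{at_*}.
\end{equation}
If the window in (a) is nonempty, then $\varepsilon_K\le10^{-7}a$. Let $\gamma$ lie in it, and let $W$ be a minimizer. By \eqref{eq:Z}, $\F_\gamma(W)-V_2(\gamma)\le\varepsilon_K$. The left side is a convex combination of $D_1$ and $D_2$ with weights at least $1000\varepsilon_K/(at_*)$. Lemma~\ref{lem:stable} gives $\min\{\delta_1,\delta_2\}\le t_*$ and $\min\{\delta_2,\delta_3\}\le t_*$. Since $s_1$ cannot be within $0.01$ of both $1$ and $1/3$, we get $\delta_2\le t_*$. Thus $s_2\ge0.49$ and $t_2\le t_*$, and Lemma~\ref{lem:proj} forces $t_2=0$.

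\step{Step 3: a quantitative bound in the plane.} Write $\w_j=(\cos\varphi_j,\sin\varphi_j)$ in the eigenbasis of $\Sigma$, and let a bar denote the average over $j$. Then $r:=s_1-s_2=\overline{\cos2\varphi}\in[0,0.02]$. Apply \eqref{eq:rem} to the off-diagonal terms of \eqref{eq:alpha}. Since $h_m\ge0$,
\begin{equation}\label{eq:lp}
1\ge\frac1{K^2}\sum_{j,k}\alpha_j\alpha_kh(\w_j^\top\w_k)+\frac{e^\beta-h(1)}K\,\overline{\alpha^2}
\ge Z_K\,\overline\alpha^{\,2}+2h_2\bigl(\overline{\alpha\cos2\varphi}\bigr)^2 ,
\end{equation}
where $\alpha_j=\alpha(\w_j)$. By Cauchy--Schwarz, $\bigl(\overline{\alpha(1+y\cos2\varphi)}\bigr)^2\le1/Z_K+y^2/(2h_2)$. For $|y|\le1/3$, take logarithms and use Jensen's inequality to obtain
\[
\Phi(W)\ge\log Z_K+2ry-\Bigl(\frac43+\frac{Z_K}{2h_2}\Bigr)y^2 .
\]
Here $Z_K/(2h_2)\le2.01e^{a/2}/a$, because $I_0(\beta)\le e^{a/2}$. Optimizing over $y$ gives
\[
\Phi(W)-\Phi(\Wcyc)\ge\frac{ar^2}{2.01e^{a/2}+4a/3}.
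\]
This is at least $0.30ar^2$ in case (I) and $0.48ar^2$ in case (II). On the other hand, $\gamma\le\gamma_1$, so \eqref{eq:pen}, \eqref{eq:A} and \eqref{eq:b} with $n=1$ and $d=2$ give
\[
\gamma\bigl(R(\Wcyc)-R(W)\bigr)\le a\Bigl(2-\frac p2\Bigr)\cdot\frac{p}{2\,(0.98)^2}\cdot\frac{r^2}2 .
\]
This is at most $0.23ar^2$ in case (I) and $0.40ar^2$ in case (II).

Minimality of $W$ therefore forces $r=0$ and $\Phi(W)=\log Z_K$. Then $Z_K\overline\alpha^{\,2}\ge1$ by Jensen's inequality, so \eqref{eq:lp} is an equality, and every inner product of distinct columns is a node. The $K$ angles are thus distinct and differ by multiples of $2\pi/K$. This proves (a).

\step{Step 4: the converse statements.} For every $\beta$ we have $Z_K=I_0(\beta)+2\sum_{l\ge1}I_{lK}(\beta)$, so $\F_\gamma(\Wcyc)\ge V_2(\gamma)$. If $\Wcyc$ is a minimizer, \eqref{eq:sample} gives $V_2(\gamma)\le V_d(\gamma)+(e^\beta-1)/K$ for $d=1$ and $d=3$. This is (b).

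As $\beta\to\infty$, $\phi_d=\beta-\frac{d-1}2\log\beta$ up to a bounded error for $d=1,2,3$. Hence $\gamma_2/\gamma_1\to(2^{1-p}-1)/(3^{1-p}-2^{1-p})>1$. For large $\beta$ and then large $K$, the interval in (b) is empty, which proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:etf}}\label{app:etf}

\step{Step 1: a cubic inequality.} Let $C$ be positive semidefinite with unit diagonal. Split $\Delta=C-I=Q-N$ into its positive and negative spectral parts. We claim that
\begin{equation}\label{eq:cubic}
(2\sqrt3-3)\sum_{i\ne j}|\Delta_{ij}|^3\le\|Q\|_F^2 .
\end{equation}
We have $0\preceq N\preceq I$ and $Q_{ii}=N_{ii}=:n_i$. Moreover $n_i<1$, since $n_i=1$ would put the $i$th basis vector in the range of $N$ and give $Q_{ii}=0$. From $N^2\preceq N$ we get $\sum_{j\ne i}N_{ij}^2\le n_i(1-n_i)$. Symmetrizing, and using $|N_{ij}|\le(n_i+n_j)/2$ and the convexity of $x/(1-x)$,
\[
\sum_in_i^2\ge\sum_{i\ne j}N_{ij}^2\frac{n_i}{1-n_i}\ge\sum_{i\ne j}\frac{|N_{ij}|^3}{1-|N_{ij}|}.
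\]
With $t=|\Delta_{ij}|\le1$ and $u=|N_{ij}|$ we have $|Q_{ij}|\ge|t-u|$. So it suffices to show that $L:=(t-u)^2+u^3/(1-u)\ge(2\sqrt3-3)t^3$. The identity $L=t^2u+(t(1-u)-u)^2/(1-u)$ settles the case $u\ge t/2$. If $u=vt$ with $v\le1/2$, then $L/t^3=(1-v)^2/t+v^3/(1-vt)$ is nonincreasing in $t\in(0,1]$. At $t=1$ it equals $\frac1{1-v}+3(1-v)-3\ge2\sqrt3-3$.

\step{Step 2: bounds on $\Lambda$.} Let $c_i$ be the eigenvalues of $C$. Since $\sum(c_i-1)=0$,
\[
\tr(C-C^p)=(1-p)\sum_i\rho_p(c_i)(c_i-1)^2\le(1-p)\Bigl(\|N\|_F^2+\frac p2\|Q\|_F^2\Bigr).
\]
The function $\psi(x)/x^2$ is increasing, so $\sum\psi(\beta\Delta_{ij})\ge\psi(-\beta)\|\Delta\|_F^2$. Hence $\Lambda\ge\psi(-\beta)/(1-p)$. Next, $\psi(x)\ge x^2/2+x^3/6$ and \eqref{eq:cubic} give
\[
\sum_{i\ne j}\psi(\beta\Delta_{ij})\ge a\Bigl(\|N\|_F^2+\Bigl(1-\frac\beta{6\sqrt3-9}\Bigr)\|Q\|_F^2\Bigr).
\]
So $\Lambda\ge a/(1-p)$ when $\beta\le(6\sqrt3-9)(1-p/2)$. Finally, the Gram matrix of an $\ell$-point simplex ETF satisfies
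\begin{equation}\label{eq:simplex}
\sum_{i\ne j}\psi(\beta C_{ij})\to a,\qquad \tr(C-C^p)\to1-p\qquad(\ell\to\infty).
\end{equation}
Thus $\Lambda\le a/(1-p)=\beta^2/(2-q)$ for every $\beta$.

\step{Step 3: optimality below the threshold.} Fix $\epsilon\in(0,1)$ and let $0\le\lambda\le(1-\epsilon)\Lambda/K^2$. Suppose that $\Ltot(W)\le\Ltot(\Wetf)$, and put $G=W^\top W$. Then $\Phi(W)\le\F_\gamma(\Wetf)=O(1/K)$, and \eqref{eq:gauss} gives $\|G\|_F^2=O(K)$. Consequently, for each $i$,
\[
\sum_jG_{ij}^2=(G^2)_{ii}\le\|G\|_{\mathrm{op}}=O(\sqrt K).
\]
The matrix $C=\frac{K-1}KG+\frac1K\mathbf 1\mathbf 1^\top$ is positive semidefinite with unit diagonal, and it equals $I$ only for the ETF. Put $\beta'=\beta K/(K-1)$, $Z=e^{\beta'}+K-1$ and $\bar\w=\frac1K\sum\w_j$. Direct substitution gives
\[
\Phi(W)-\Phi(\Wetf)=\frac1K\sum_i\log(1+\xi_i+\zeta_i),\qquad
\xi_i=\frac{\beta K}Z\w_i^\top\bar\w,\qquad \zeta_i=\frac1Z\sum_{j\ne i}\psi(\beta'C_{ij}).
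\]
By the row bound, $\xi_i=O(K^{-1/4})$ and $0\le\zeta_i=O(K^{-1/2})$. So for large $K$ each logarithm is at least $\xi_i+\zeta_i-2\xi_i^2-2\zeta_i^2$. We have $\sum\xi_i=\beta K^2|\bar\w|^2/Z$ and $\sum\xi_i^2\le\beta^2\|G\|_{\mathrm{op}}|\bar\w|^2$, whence $\sum(\xi_i-2\xi_i^2)\ge0$. Since $\psi(\beta'x)\ge\psi(\beta x)$,
\[
\Phi(W)-\Phi(\Wetf)\ge\bigl(1-O(K^{-1/2})\bigr)\frac\Lambda{K^2}\tr(C-C^p).
\]
For positive semidefinite $X,Y$ and $0<p\le1$, $\tr(X+Y)^p\le\tr X^p+\tr Y^p$ \citep{mccarthy}. Thus $\tr C^p\le(\frac{K-1}K)^p\tr G^p+1$, that is,
\[
\|\Wetf\|_{S_q}^q-\|W\|_{S_q}^q\le\Bigl(\frac K{K-1}\Bigr)^p\tr(C-C^p).
\]
For large $K$, the last two displays contradict $\Ltot(W)\le\Ltot(\Wetf)$ unless $C=I$.

\step{Step 4: failure above the threshold.} Fix $C\ne I$, the Gram matrix of unit vectors $\mathbf v_1,\dots,\mathbf v_n$. Put $\mathbf s=\sum\mathbf v_i$ and $\ell=K-n$. Let $\mathbf e_1,\dots,\mathbf e_\ell$ be a simplex ETF orthogonal to all the $\mathbf v_i$. Let $W$ consist of the $\mathbf v_i$ and the unit vectors $-\mathbf s/\ell+(1-|\mathbf s|^2/\ell^2)^{1/2}\mathbf e_j$. Its columns sum to zero, so Jensen's inequality gives
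\[
\Phi(W)\le\log\Bigl(1+\frac{\psi(\beta)}K+\frac1{K^2}\sum_{i\ne j}\psi(\beta\w_i^\top\w_j)\Bigr).
\]
The same formula is an equality for $\Wetf$. Inner products between the two groups of columns are $O(1/\ell)$, and those within the second group are $-1/\ell+O(\ell^{-2})$. Also
\[
WW^\top=\Bigl(\sum\mathbf v_i\mathbf v_i^\top+\mathbf s\mathbf s^\top/\ell\Bigr)\oplus\bigl(1-|\mathbf s|^2/\ell^2\bigr)\sum\mathbf e_j\mathbf e_j^\top .
\]
Together with \eqref{eq:simplex}, this shows that
\[
K^2\bigl(\Phi(W)-\Phi(\Wetf)\bigr)\le\sum_{i\ne j}\psi(\beta C_{ij})+o(1),\qquad
\|\Wetf\|_{S_q}^q-\|W\|_{S_q}^q=\tr(C-C^p)+o(1).
\]
Choosing $C$ near the infimum, we see that the ETF is not a minimizer for $\lambda\ge(1+\epsilon)\Lambda/K^2$ and large $K$.

Finally, for each $W$ other than the ETF, $\Ltot(W)-\Ltot(\Wetf)$ is affine in $\lambda$ and positive at $\lambda=0$. This gives the interval $[0,\lambda_{\mathrm{ETF}}]$ and uniqueness below its right endpoint.\qed

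\subsection{Proof of Theorem~\ref{thm:mid}}\label{app:mid}
The hypotheses say that $d_*\to\infty$ and $d_*/K\to0$, and we have $\gamma=ad_*^{p-2}/(1-p)$. By \eqref{eq:sample} with $d=\lceil d_*\rceil$,
\[
\min_W\F_\gamma(W)\le(1+o(1))\frac{2-p}{1-p}\cdot\frac a{d_*}.
\]
By \eqref{eq:gauss}, every $W$ satisfies
\[
\F_\gamma(W)\ge\frac a{d_*}\sum_{s_i>0}s_if_K(d_*s_i),\qquad f_K(x)=x\,\vartheta(x/d_*)+\frac{x^{p-1}}{1-p}\quad(0<x\le d_*).
\]
We have $f_K(x)\ge\vartheta(1)x$. On bounded sets, $f_K$ converges uniformly to $x+x^{p-1}/(1-p)$, a strictly convex function with minimum $(2-p)/(1-p)$ at $x=1$. Hence for each $\epsilon>0$ there is $c>0$ such that, uniformly in $x$,
\[
f_K(x)\ge\frac{2-p}{1-p}+c\,\mathbf 1\{|x-1|>\epsilon\}-o(1).
\]
Since $\sum s_i=1$, this gives both the matching lower bound and the concentration of the spectrum.

For prime $K$, draw $m_1,\dots,m_N$ in \eqref{eq:harm} independently and uniformly modulo $K$. For $j\ne k$, the variables $\cos(2\pi m_l(j-k)/K)$ are independent with mean $0$ and variance $1/2$. So
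\[
\mathbb E\,e^{\beta\w_j^\top\w_k}=\Bigl(1+\frac a{2N^2}+O(N^{-3})\Bigr)^N .
\]
By Jensen's inequality, some choice of frequencies has $\Phi\le a/(2N)+O(N^{-2}+K^{-1})$. Also $R\le(2N)^{1-p}$, and $2N\sim d_*$.\qed

\subsection{Verification of Example~\ref{ex}}\label{app:ex}
To six decimals, $\phi_1=0.433781$, $\phi_2=0.235914$ and $\phi_3=0.161439$. Since $97\gamma_2>3e^2$, we may take $t_*=10^{-4}$ in \eqref{eq:M}. Then $M<5\times10^6$, while $\varepsilon_{97}<10^{-100}$. The optimality claim follows from $0.0238\sqrt{97}>0.2344$ and $0.0485\sqrt{97}<0.47768$.

For $\lambda\ge0.0486$, split the columns $49$ to $48$ between two antipodal points. This gives $R=1$ and $\Phi\le\log(\cosh1+\sinh1/97^2)<0.4339$, which beats the polygon.

For $\lambda\le0.0237$, take eight copies of the regular icosahedron and one further copy of a vertex. With $z=\frac16\cosh1+\frac56\cosh(5^{-1/2})$, we get $R\le\sqrt3$ and $\Phi\le\log(z+(e-z)/97^2)<0.16162$, which again beats the polygon.

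At $\lambda=2.86\times10^{-3}$, both $\phi_2+\lambda\sqrt{194}$ and $\lambda\sqrt{97\cdot96}$ exceed $0.275$. The construction behind \eqref{eq:sample} with $d=11$ gives at most $1/22+\lambda\sqrt{1067}+(e-1)/97<0.157$.\qed

\end{document}
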